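# A Short Proof for Data-Driven Model Order Reduction of Nonlinear Systems with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Samari, Sandberg, Johansson, and Lavaei showed that a semidefinite program built from one noisy experiment yields a linear reduced-order model of an unknown nonlinear system, together with a simulation function and an interface. Their setting has measured states, compact state sets, a constant input matrix, a drift spanned by a known dictionary, and a known energy bound on the noise in the derivative data. We give a short, self-contained proof of their theorem, with the same conditions, interface, and constants. It rests on one identity: under the interface, the input and the dictionary vector together equal a feedback term plus a single linear combination of the recorded samples. This identity replaces the parameterization lemma of the original proof and its separate treatment of each error channel. The argument also covers incomplete dictionaries when the omitted terms have a known bound. As in the original proof, the interface must return admissible inputs. We state this requirement explicitly and show that it cannot be dropped.

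**Index Terms**—Model order reduction, data-driven control, simulation functions, interface functions, linear matrix inequalities.

## I. Introduction

### A. Motivation

Controllers for logic specifications can usually be synthesized only in low dimension. A common remedy is to design the controller for a reduced-order model (ROM) and pass its input to the plant through an *interface*. A *simulation function* (SF) then bounds the distance between the two outputs.

The main result of Samari, Sandberg, Johansson, and Lavaei [1, Theorem 2] constructs these objects for nonlinear plants directly from noisy data. Its proof expands the tracking error in the unknown system matrices and then converts the resulting terms back into data, one at a time. We show that this round trip is unnecessary.

### B. Related Studies

Model-based hierarchical control through SFs and interfaces was developed by Girard and Pappas [2]; see also [3]. A data-driven version for linear systems with noise-free data appears in [4], and [5] surveys the wider area. The theorem considered here, including its conditions and constants, is due to [1], and we know of no other proof of it. The same authors later treated disturbed discrete-time linear systems [6], again through a parameterization lemma and term-by-term substitution.

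The tools we use are known. Representing system behavior by linear combinations of recorded data goes back to Willems et al. [7]. De Persis and Tesi [8] applied this idea to closed loops, and De Persis, Rotulo, and Tesi [9, Lemma 1] to nonlinear dictionaries. The latter lemma is the closest precedent for our identity. The data-based Sylvester equation among the conditions of [1] comes from Mao et al. [10]. The matrix inequality is of the type studied by van Waarde, Camlibel, and Mesbahi [11]. We need only the elementary direction of their S-procedure, which we verify by substitution. No result from these papers is assumed in our proofs.

### C. Original Contributions

The contribution is a simpler argument for a known theorem.

1. We prove [1, Theorem 2] from one identity, one evaluation of a quadratic form, and completion of squares (Theorem 1). No auxiliary lemma is needed.
2. We obtain the extension to incomplete dictionaries with bounded omitted terms, whose proof is sketched in [1], by a substitution in the same argument (Corollary 1).
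3. We read off an output error bound that is never worse than the one in [1]. It holds while the trajectories stay in the state sets (Corollary 2).

The inequalities are proved for the input returned by the interface. To conclude that one has an SF, this input must lie in the input set. The statement in [1] leaves this requirement implicit, and Section IV-C shows that it is needed.

### D. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The symbols $\succ$ and $\preceq$ refer to the semidefinite order, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. The symbols $I$, $0$, and $\mathbf 1$ denote identity matrices, zero matrices, and all-ones vectors of suitable size. A star marks a block determined by symmetry.

## II. Problem Formulation

### A. Nonlinear Control Systems

The plant has state $x$ in a compact set $X\subset\mathbb R^n$, input $u\in U\subseteq\mathbb R^m$, and output $y=x$.

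**Assumption 1 (On the Dictionary).** The plant obeys

$$
\Sigma:\quad \dot x=A\mathcal D(x)+Bu=S\begin{bmatrix}u\\ \mathcal D(x)\end{bmatrix},
\qquad
\mathcal D(x)=\begin{bmatrix}x\\ \mathcal N(x)\end{bmatrix},
\tag{1}
$$

where $\mathcal N:X\to\mathbb R^{d-n}$ is known and continuously differentiable, and the constant matrix $S=[\,B\ \ A\,]$ is unknown.

### B. Reduced-Order Models

The ROM is the linear system

$$
\hat\Sigma:\quad \dot{\hat x}=\hat A\hat x+\hat B\hat u,\qquad \hat y=\hat C\hat x,
\tag{2}
$$

with state in a compact set $\hat X\subset\mathbb R^{\hat n}$, input in $\hat U\subset\mathbb R^{\hat m}$, and output in $\mathbb R^n$. We set

$$
\bar N=\max_{x\in X}|\mathcal N(x)|,\qquad \bar x=\max_{\hat x\in\hat X}|\hat x|.
$$

### C. Simulation Functions

**Definition 1 (SF).** A differentiable function $V(x,\hat x)$ is an SF from $\hat\Sigma$ to $\Sigma$, with constants $\alpha,\kappa>0$ and $\rho,\eta\ge0$, if for every $(x,\hat x,\hat u)\in X\times\hat X\times\hat U$ there is $u\in U$ such that

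$$
\alpha|x-\hat C\hat x|^2\le V(x,\hat x),
\tag{3a}
$$

$$
\mathscr LV(x,\hat x)\le-\kappa V(x,\hat x)+\rho|\hat u|^2+\eta.
\tag{3b}
$$

Here $\mathscr LV=\partial_xV\,\dot x+\partial_{\hat x}V\,\dot{\hat x}$, with $\dot x$ and $\dot{\hat x}$ given by (1) and (2). A rule that selects $u$ is called an interface.

The definition in [1] asks for $\rho>0$. This makes no difference, since (3b) is preserved when $\rho$ increases.

> **Problem 1.** Show directly that the data-dependent conditions of [1] imply (3), with the interface and constants given there.

## III. Data-Driven Framework

### A. Data Collection and Underlying Assumptions

An experiment provides $T$ samples $(u_k,x_k)\in U\times X$. We arrange them as

$$
\mathbf U=[u_1\ \cdots\ u_T],\qquad
\mathbf X=[x_1\ \cdots\ x_T],\qquad
\mathbf N=[\mathcal N(x_1)\ \cdots\ \mathcal N(x_T)],
$$

$$
\mathbf D=\begin{bmatrix}\mathbf X\\ \mathbf N\end{bmatrix},\qquad
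\mathbf H=\begin{bmatrix}\mathbf U\\ \mathbf D\end{bmatrix}.
$$

The columns of $\mathbf X^+\in\mathbb R^{n\times T}$ are estimates of the state derivatives at these samples. The true derivatives are the columns of $\mathbf X^++\mathbf E$, where $\mathbf E$ is unknown. By (1),

$$
S\mathbf H=\mathbf X^++\mathbf E.
\tag{4}
$$

**Assumption 2 (On the Noise).** A matrix $\Delta=\mathcal E\mathcal E^\top$ is known such that $\mathbf E\mathbf E^\top\preceq\Delta$.

With $\delta=\sqrt{\lambda_{\max}(\Delta)}$, this gives

$$
|\mathbf E^\top z|^2\le z^\top\Delta z\quad\text{for all }z\in\mathbb R^n,
\qquad
\|\mathbf E\|\le\delta.
\tag{5}
$$

### B. Data-Driven Construction of ROMs and SFs

The decision variables are the matrices

$$
Q_1\in\mathbb R^{T\times(d-n)},\quad Q_2\in\mathbb R^{T\times\hat n},\quad Q_3\in\mathbb R^{T\times\hat m},\quad K\in\mathbb R^{m\times n},\quad \Pi\in\mathbb R^{n\times n},
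$$

with $\Pi\succ0$, and the scalars $\mu_1,\dots,\mu_5>0$ and $\mu_6\ge0$. We abbreviate

$$
\mu=\sum_{j=1}^5\mu_j,\qquad
L=\begin{bmatrix}K\\ \Pi\\ 0\end{bmatrix}\in\mathbb R^{(m+d)\times n},\qquad
P=\Pi^{-1},\qquad R=\mathbf XQ_2.
$$

**Theorem 1 (Data-Driven Design [1, Theorem 2]).** *Let Assumptions 1 and 2 hold, and fix $\kappa>0$, $\hat A$, and $\hat B$. Suppose that*

$$
\mathbf DQ_1=\begin{bmatrix}0\\ I\end{bmatrix},\qquad \mathbf NQ_2=0,\qquad \mathbf DQ_3=0,
\tag{6a}
$$

$$
\mathbf X^+Q_2=\mathbf XQ_2\hat A,
\tag{6b}
$$

$$
\begin{bmatrix}
\kappa\Pi+\mu I-\mu_6\big(\mathbf X^+\mathbf X^{+\top}-\Delta\big) & L^\top+\mu_6\mathbf X^+\mathbf H^\top\\
\star & -\mu_6\mathbf H\mathbf H^\top
\end{bmatrix}\preceq0.
\tag{6c}
$$

*Take $\hat C=R$, $V(x,\hat x)=(x-R\hat x)^\top P(x-R\hat x)$, and*

$$
u=KP(x-R\hat x)+\mathbf U\big(Q_1\mathcal N(x)+Q_2\hat x+Q_3\hat u\big).
\tag{7}
$$

*Then (3a) and (3b) hold on $X\times\hat X\times\hat U$, with $\alpha=\lambda_{\min}(P)$ and*

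$$
\rho=\frac{\|\mathbf X^+Q_3-R\hat B\|^2}{\mu_4}+\frac{\delta^2\|Q_3\|^2}{\mu_5},
\tag{8a}
$$

$$
\eta=\left(\frac{\|\mathbf X^+Q_1\|^2}{\mu_1}+\frac{\delta^2\|Q_1\|^2}{\mu_2}\right)\bar N^2+\frac{\delta^2\|Q_2\|^2}{\mu_3}\,\bar x^2.
\tag{8b}
$$

*Thus $V$ is an SF with interface (7) whenever (7) takes its values in $U$, in particular when $U=\mathbb R^m$.*

*Proof.* Fix $(x,\hat x,\hat u)$ and put

$$
e=x-R\hat x,\qquad z=Pe,\qquad g=Q_1\mathcal N(x)+Q_2\hat x+Q_3\hat u.
$$

Then $V=z^\top\Pi z=e^\top Pe\ge\alpha|e|^2$, which is (3a).

The interface reads $u=Kz+\mathbf Ug$. By (6a), we also have $\mathbf Xg=R\hat x=x-\Pi z$ and $\mathbf Ng=\mathcal N(x)$. Stacking these three equations gives the key identity

$$
\boxed{\ \begin{bmatrix}u\\ \mathcal D(x)\end{bmatrix}=Lz+\mathbf Hg.\ }
\tag{9}
$$

Multiplying by $S$ and using (4), we get $\dot x=SLz+(\mathbf X^++\mathbf E)g$. Now subtract $R\dot{\hat x}$. The terms $\mathbf X^+Q_2\hat x$ and $R\hat A\hat x$ cancel by (6b), so $\dot e=SLz+r$, where

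$$
r=\underbrace{\mathbf X^+Q_1\mathcal N(x)}_{r_1}
+\underbrace{\mathbf EQ_1\mathcal N(x)}_{r_2}
+\underbrace{\mathbf EQ_2\hat x}_{r_3}
+\underbrace{(\mathbf X^+Q_3-R\hat B)\hat u}_{r_4}
+\underbrace{\mathbf EQ_3\hat u}_{r_5}.
\tag{10}
$$

Evaluated at a vector $(z,w)$, inequality (6c) says

$$
\kappa V+\mu|z|^2+2w^\top Lz\le\mu_6\big(|\mathbf H^\top w-\mathbf X^{+\top}z|^2-z^\top\Delta z\big).
$$

Choose $w=S^\top z$. Then $\mathbf H^\top w-\mathbf X^{+\top}z=\mathbf E^\top z$ by (4), so the right side is nonpositive by (5). Since $\mathscr LV=2z^\top\dot e=2w^\top Lz+2z^\top r$, we obtain

$$
\mathscr LV+\kappa V\le2z^\top r-\mu|z|^2
=\sum_{j=1}^5\big(2z^\top r_j-\mu_j|z|^2\big)
\le\sum_{j=1}^5\frac{|r_j|^2}{\mu_j}.
\tag{11}
$$

The last step is $|r_j-\mu_jz|^2\ge0$. Finally, use $\|\mathbf E\|\le\delta$, $|\mathcal N(x)|\le\bar N$, and $|\hat x|\le\bar x$ in (10). The terms $j=1,2,3$ of the last sum total at most $\eta$, and the terms $j=4,5$ total at most $\rho|\hat u|^2$. This proves (3b). ∎

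**Remark 1 (On the Statement in [1]).** The semidefinite program of [1] minimizes

$$
\sum_{i=1}^3\|Q_i\|-\mu+\|\mathbf X^+Q_1\|+\|\mathbf X^+Q_3-R\hat B\|
\tag{12}
$$

subject to (6), $\mu_1,\dots,\mu_5\le\bar\mu$, and $\mathbf 1^\top Q_2\mathbf 1\ge\varepsilon$, for given $\bar\mu,\varepsilon>0$. It is also assumed there that $\mathbf H$ has full row rank. These additions serve feasibility and the choice of a good solution. Every feasible point of that program satisfies (6), so Theorem 1 applies to it.

The interface in [1] is written as

$$
u=[\,KP\ \ G\,]\big(\mathcal D(x)-\mathcal R\hat x\big)+\Xi\hat x+\Psi\hat u,
$$

with $\mathcal R=[\,R^\top\ \ 0\,]^\top$, $G=\mathbf UQ_1$, $\Xi=\mathbf UQ_2$, and $\Psi=\mathbf UQ_3$. This is exactly (7).

### C. Extension to Incomplete Dictionaries

Now let the plant be

$$
\dot x=A\mathcal D(x)+Bu+\mathcal M(x),\qquad |\mathcal M(x)|^2\le\varphi\quad\text{on }X,
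\tag{13}
$$

where $\mathcal M$ is unknown and $\varphi$ is known. The true sampled derivatives are still written as $\mathbf X^++\mathbf E$. For $\vartheta>0$, define

$$
\mathcal Y=(1+\vartheta)\Delta+(1+\vartheta^{-1})\varphi T\,I,\qquad
\Upsilon=\big(\delta+\sqrt{\varphi T}\big)^2.
$$

**Corollary 1 (Incomplete Dictionaries [1, Corollary 1]).** *Consider (13) under Assumption 2, and let $\mu_1,\dots,\mu_6>0$ and $\mu_7\ge0$. Suppose that (6) holds with $(\mu,\mu_6,\Delta)$ replaced by $(\sum_{j=1}^6\mu_j,\ \mu_7,\ \mathcal Y)$. Then the conclusions of Theorem 1 hold along (13), with $\delta^2$ replaced by $\Upsilon$ in (8) and with $\varphi/\mu_6$ added to $\eta$.*

*Proof.* Let $\mathbf M=[\mathcal M(x_1)\ \cdots\ \mathcal M(x_T)]$ and $\mathbf W=\mathbf E-\mathbf M$. Then $S\mathbf H=\mathbf X^++\mathbf W$. Since $|\mathbf M^\top z|^2\le\varphi T|z|^2$ for all $z$, we have

$$
|\mathbf W^\top z|^2\le(1+\vartheta)|\mathbf E^\top z|^2+(1+\vartheta^{-1})|\mathbf M^\top z|^2\le z^\top\mathcal Yz,
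\qquad
\|\mathbf W\|\le\delta+\sqrt{\varphi T}.
$$

So (4) and (5) hold with $(\mathbf W,\mathcal Y,\sqrt\Upsilon)$ in place of $(\mathbf E,\Delta,\delta)$. These are the only properties of the noise used in the proof of Theorem 1. That proof therefore applies, with one more summand $r_6=\mathcal M(x)$ in (10). Its contribution to (11) is $|r_6|^2/\mu_6\le\varphi/\mu_6$. ∎

## IV. Discussion

### A. On the Proof

The argument in [1] first proves a lemma that splits $\dot e$ into four terms involving $S$. It converts three of them into data by separate calculations and estimates each in turn. The fourth term, the function $V$, and the noise bound are then rewritten as three auxiliary block quadratic forms, to which the S-procedure is applied.

Identity (9) is formed *before* the unknown matrix acts. It concerns only known quantities, and it shows that the three equations in (6a) serve a single purpose: they make $\mathbf Hg$ a combination of samples with state part $R\hat x$ and nonlinear part $\mathcal N(x)$. One multiplication by $S$ then replaces both the lemma and the three conversions. The auxiliary forms are also unnecessary, because (6c) is needed only at the vector $(z,S^\top z)$. The multiplier inequality and the weights $\mu_j$ play the same roles as in [1].

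### B. On the Closeness Error

Inequality (11) shows that the residual $r$ can also be estimated as a whole. Given a bound $\bar u$ on the ROM input, let

$$
\beta=\big(\|\mathbf X^+Q_1\|+\delta\|Q_1\|\big)\bar N+\delta\|Q_2\|\,\bar x+\big(\|\mathbf X^+Q_3-R\hat B\|+\delta\|Q_3\|\big)\bar u.
$$

**Corollary 2 (Closeness Guarantee).** *Under the hypotheses of Theorem 1, consider a trajectory of (1), (2), and (7) with $|\hat u|\le\bar u$. Suppose that it stays in $X\times\hat X$ on $[0,t]$, and let $V_0$ be the initial value of $V$. Then*

$$
|y(t)-\hat y(t)|^2\le\frac1\alpha\max\left\{V_0,\ \frac{\beta^2}{\kappa\mu}\right\},
\qquad\text{and}\qquad
\frac{\beta^2}{\mu}\le\rho\bar u^2+\eta.
\tag{14}
$$

*Proof.* Write $\beta=\sum_{j=1}^5b_j$, where $b_j$ is the norm bound on $r_j$ obtained from (10). The first inequality in (11) gives

$$
\mathscr LV+\kappa V\le|r|^2/\mu\le\beta^2/\mu.
$$

Integration yields $V(t)\le e^{-\kappa t}V_0+(1-e^{-\kappa t})\beta^2/(\kappa\mu)$, and (3a) gives the first claim. By the Cauchy–Schwarz inequality,

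$$
\beta^2\le\mu\sum_{j=1}^5b_j^2/\mu_j=\mu(\rho\bar u^2+\eta),
$$

which is the second claim. ∎

The bound (14) is therefore at most the squared error bound $V_0/\alpha+(\rho\bar u^2+\eta)/(\alpha\kappa)$ of [1, Theorem 1]. For illustration, take the rounded design values reported for the two case studies of [1], with $V_0=0$. The error bounds decrease from about $2.51$ to $2.30$ and from about $1.63$ to $1.32$. These figures use the published values only; the programs were not solved again.

### C. Underlying Limitations

Conditions (6) do not involve $U$, so they cannot enforce an input constraint. The following example shows that the conclusion of Theorem 1, with the stated constants, can fail without the requirement on $U$.

Take $\dot x=u$ with no nonlinear terms, $X=\hat X=[-3,3]$, and $U=\hat U=[-1,1]$. Use the exact data

$$
\mathbf U=\mathbf X^+=[1\ \ 0],\qquad \mathbf X=[0\ \ 1],\qquad \Delta=0,
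$$

for which $\mathbf H=I$ has full rank. Let $\hat A=0$ and $\hat B=\kappa=\bar\mu=\varepsilon=1$, and choose

$$
Q_2=[0\ \ 1]^\top,\quad Q_3=[1\ \ 0]^\top,\quad \Pi=1,\quad K=-4,\quad \mu_1=\dots=\mu_5=1,\quad \mu_6=9.
$$

Equations (6a) and (6b) hold. So does (6c), whose Schur complement is $-3+26/9<0$.

This point is also optimal for the program in Remark 1. Every feasible point has $Q_2=[0\ \ q]^\top$ with $q\ge1$ and $Q_3=[p\ \ 0]^\top$. Its cost (12) is therefore at least $q+|p|+|p-q|-5\ge-3$, and our point attains $-3$.

Here $V=(x-\hat x)^2$ and $\eta=0$. At $(x,\hat x,\hat u)=(3,0,0)$, inequality (3b) requires $6u\le-9$, which no $u\in U$ satisfies. Admissibility of the interface is thus a necessary proviso in [1, Theorem 2] as well.

Finally, our results do not assert that (6) is feasible, or that closed-loop trajectories remain in $X\times\hat X$.

## V. Conclusion

For plants with a known dictionary and a known bound on the derivative noise, the design theorem of [1] follows from writing the interface as error feedback plus one linear combination of the samples. The resulting proof keeps the original conditions and constants, under the input admissibility that the original also needs. It extends to bounded omitted nonlinearities by adding one residual term.

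## References

[1] B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, "Data-driven model order reduction of nonlinear systems with noisy data," arXiv:2507.18131.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, no. 2, pp. 566–571, 2009.

[3] M. Zamani and M. Arcak, "Compositional abstraction for networks of control systems: A dissipativity approach," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1003–1015, 2018.

[4] B. Samari, A. Nejati, and A. Lavaei, "Model order reduction from data with certification," arXiv:2502.01094, 2025.

[5] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

[6] B. Samari, H. Sandberg, K. H. Johansson, and A. Lavaei, "From noisy data to hierarchical control: A model-order-reduction framework," arXiv:2603.25057, 2026.

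[7] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[8] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

[9] C. De Persis, M. Rotulo, and P. Tesi, "Learning controllers from data via approximate nonlinearity cancellation," *IEEE Trans. Autom. Control*, vol. 68, no. 10, pp. 6082–6097, 2023; arXiv:2201.10232.

[10] J. Mao, E. Williams, T. Mylvaganam, and G. Scarciotti, "One equation to rule them all—Part I: Direct data-driven cascade stabilisation," arXiv:2508.17248, 2025.

[11] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 162–175, 2022.
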